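# Improving Performance in Navigation without Fence-Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A point robot travels back and forth between a start $s$ and a target at distance $n$, among unknown, non-overlapping, axis-parallel rectangles of width and height at least 1. Blum and Chalasani showed that a deterministic robot can keep its $i$th trip within a factor $O(\sqrt{n/i})$ of the shortest path, for every $i\le n$. They also showed that the resulting average ratio $O(\sqrt{n/k})$ over $k\le n$ trips is optimal for deterministic strategies. Their algorithm rests on an intricate on-line traversal of a tree of obstacles.

We give a short proof of these results. The key idea is that the robot can afford to explore a narrow box in front of it completely, and one crossing argument shows that a failure to get through the box also constrains the shortest path. The robot uses only touch and is not told the length of the shortest path. The proof is self-contained when the target is a wall. When the target is a point we use the known one-trip algorithm for the first trip, as the original proof does.

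## 1 Introduction

A courier who serves the same address every day, in a town without maps, has two aims. Today's delivery should be quick, and it should reveal enough to make later deliveries quicker. How fast can the trips be made to improve?

Blum and Chalasani [3] settled this question for a robot moving in the plane among axis-parallel rectangles of width and height at least 1. For a single trip to a target at Euclidean distance $n$, the best deterministic ratio of distance walked to the shortest path length $L$ is $\Theta(\sqrt n)$ [4, 6]. For $n$ trips, the robot has time to map the whole relevant region, and the average ratio is constant. The difficulty lies between these extremes. This paper gives a simpler algorithm and proof for the whole range.

### 1.1 Results and performance measures

We use the two measures of [3]. Under the *cumulative* measure, we show that a robot given $k\le n$ can make $k$ trips of total length $O(L\sqrt{nk})$. Under the *per-trip* measure, we show that a single strategy makes its $i$th trip in length $O(L\sqrt{n/i})$ for every $i\le n$. Both strategies are deterministic, and the target may be a wall or a point. For completeness we include the matching cumulative lower bound.

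These bounds are those of [3]. Our contribution is the algorithm and its analysis.

### 1.2 Main ideas

As in [3], the central result is a tradeoff: a search of length $O(L\sqrt{nk})$ finds a path of length $O(L\sqrt{n/k})$. In [3] the search builds groups of $k$ disjoint barriers, called fences, organized as a tree. Most of that paper is spent on a recursive traversal of the tree, its invariants, and the cost of two procedures for jumping between fences.

We use none of this structure. Put $h\approx L\sqrt{k/n}$. The search budget is then about $nh$, which pays for exploring $O(n/k)$ boxes of width $k$ and height $O(h)$ *exhaustively*. Our robot explores such a box and moves as far right as a path of length $4h$ can take it. If it does not get through, it shifts vertically by $h$, sweeping up and down the scene.

During each sweep the robot passes the height of the next length-$h$ piece of the shortest path, and there it advances at least as far right as that piece does. So about $L/h$ sweeps suffice. Each has $O(L/h)$ boxes that the robot fails to cross, and $(L/h)^2\approx n/k$, as the budget requires.

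For the per-trip bound, each outward trip searches for as long as it takes to walk the best path known. The result follows by multiplying the two bounds of the tradeoff.

### 1.3 Related work

Sweeps, greedy monotone paths and the doubling of a guess for $L$ come from the one-trip algorithm of Blum, Raghavan and Schieber [4]. From [3] we take the plan of proving a tradeoff and then spreading the search over several trips, and the use of greedy paths from a point target. Section 3 condenses the lower bound of [3], which extends that of Papadimitriou and Yannakakis [6].

Exploration with frequent returns to the start was introduced by Betke, Rivest and Singh [2]. Duncan, Kobourov and Kumar [5] achieved linear cost in general graphs. Our Lemma 3 is a variant of their method of bounded depth-first searches, and we prove it in full. Bergé et al. [1] recently combined local exhaustive search with doubling for a different, single-trip problem on grids. We know of no earlier proof of the multi-trip upper bounds that avoids fence-trees.

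## 2 The model

A *scene* consists of finitely many disjoint open axis-parallel rectangles, the *obstacles*, each of width and height at least 1. Their coordinates need not be integers. A point is *free* if it lies in no obstacle, so the robot may pass between obstacles that touch.

The robot starts at the free point $s=(0,0)$. The target is either the *wall* $x=n$ or a free point $t$ at distance $n$ from $s$, where $n\ge1$. The robot knows its position and the target, and senses obstacles only by touch. Its *trips* go alternately from $s$ to the target and back, each starting where the last one ended.

Let $L$ be the length of a shortest free path from $s$ to the target, and let $R_i$ be the length of the $i$th trip of strategy $R$. The cumulative and per-trip ratios are

$$\rho(R,n,k)=\sup\frac{R_1+\dots+R_k}{kL},\qquad \rho_i(R,n)=\sup\frac{R_i}{L},$$

where the suprema range over all scenes with the target at distance $n$.

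**Conventions.** We write $x(v),y(v)$ for the coordinates of $v$, and $|P|$ for the length of a path $P$. All implied constants are absolute. In Sections 5 and 6 the target is a wall.

## 3 A lower bound for $k$ trips

**Theorem 1.** *For integers $1\le k\le n$, every deterministic strategy $R$ has $\rho(R,n,k)=\Omega(\sqrt{n/k})$, whether the target is the wall or the point $(n,0)$.*

**Proof.** Fill the strip $0\le x\le n$ with the bricks $(c,c+1)\times((j-1)n,(j+1)n)$, for integers $0\le c<n$ and $j\equiv c\pmod 2$. Successive columns can be crossed only at heights that are alternately odd and even multiples of $n$. Hence every trip has length at least $n^2$.

Run $R$ until it has walked a distance $kn^2$. A piece of this walk of length $n/2$ cannot cross two adjacent columns, so it touches $O(1)$ bricks. Thus $M=O(kn)$ bricks are touched in all. Delete the others. In the resulting scene $R$ begins with the same walk, so its $k$ trips have total length at least $kn^2$.

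For some integer $0\le j\le\sqrt M$, at most $\sqrt M$ remaining bricks are centered at height $jn$. Go up to that height, cross the strip with a detour of $2n$ at each such brick, and descend to $(n,0)$. This shows that $L\le n+4n\sqrt M=O(n\sqrt{kn})$. The ratio is therefore at least $n^2/L=\Omega(\sqrt{n/k})$. ∎

## 4 The cumulative algorithm: preliminaries

We first replace the scene by a grid graph. Tile the plane with closed axis-parallel squares of side $1/2$, called *cells*, so that the wall, if there is one, is a line of the tiling. The graph $G$ has a vertex for each cell containing a free point. Two neighboring cells are joined if their common side contains a free point. We regard $G$ as a subgraph of the grid $\mathbb Z^2$, with a cell containing $s$ as the origin.

**Lemma 2.**

*(a) At every vertex of $G$, at least one of any two perpendicular directions has an edge.*

*(b) At cost $O(1)$, the robot can learn the edges at its vertex, cross one of them, or reach a given free point of its cell.*

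*(c) A free curve of length $D$ determines a path of length $O(D+1)$ in $G$ between any cells containing its two ends.*

**Proof.** (a) A side with no free point lies in a single obstacle. Two such perpendicular sides share a corner, so they lie in the same obstacle, which then contains the whole cell.

(b) Obstacles are wider and taller than cells. So an obstacle meeting the cell contains one of its corners, and there are at most four such obstacles. Within the cell, the boundary of each is a segment or an L-shape consisting of free points.

To reach a point $z$ of the cell, head straight for it. On hitting an obstacle, trace its boundary within the cell, and resume where the straight segment emerges. At cost $O(1)$ this either reaches $z$ or traces the obstacle containing $z$. To test a side, let $z$ be one of its endpoints. If $z$ is not free, the traced boundary meets the side unless the whole side lies in the obstacle.

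(c) The curve meets $O(D+1)$ cells. The cells containing any one point of the curve are linked by sides through that point. As the curve is connected, the sides it touches link all the cells it meets. ∎

From now on the robot moves in $G$. The column of cells just beyond the wall becomes the wall $x=n$, and $L\ge n$ denotes its distance from $s$ in $G$. This changes $n$ and $L$ only by constant factors, and does not decrease $n$.

An *up-right staircase* moves up whenever it can, and right otherwise. The other three kinds are defined by reflection. By Lemma 2(a), a staircase never gets stuck, and its length is its horizontal extent plus its vertical extent. The only other geometric fact we need is that two grid paths in a rectangle share a vertex if their endpoints alternate around its boundary.

## 5 The search algorithm

### 5.1 Probes

Fix integers $1\le k\le h$. The *slab* of a vertex $p$ is the part of $G$ with $x(p)\le x\le x(p)+k$. A *probe from $p$* finds a rightmost vertex $q$ that can be reached from $p$ by a path of length at most $4h$ in the slab, together with such a path. The probe is *blocked* if $x(q)<x(p)+k$.

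Depth-first search of the slab between heights $y(p)\pm4h$ performs a probe at cost $O(kh)$, which is enough for the cumulative bound. For the per-trip bound we also want the robot always to know a short way back to $p$.

**Lemma 3.** *A probe can be performed by $O(k)$ excursions, each a closed walk from $p$ of length $O(h)$.*

**Proof.** Work in the slab, and put $H=4h$. Call an edge *used* once it has been walked in this probe. Call a visited vertex *open* if it has an unused edge. We keep a list of walks along used edges, each of length at most $H$, that together contain all open vertices. Initially the list holds only the trivial walk $p$.

While some listed walk $Q$ can be reached from $p$ along at most $H$ used edges, make the following excursion. Go to $Q$, go to one of its ends, and traverse it. From each vertex of this traversal run a depth-first search: at an open vertex take an unused edge and push it on a stack, and otherwise pop an edge and walk back along it.

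- As soon as $H$ new edges have been used in this excursion, stop and add the walk on the stack to the list.
- If the traversal finishes first, delete $Q$ from the list. It now has no open vertex.

In either case, retrace the excursion to $p$. A newly visited vertex is either on the final stack or was left when no longer open. So the list still contains all open vertices.

The outward part of an excursion has length at most $H+2H+2H=5H$. Only $O(kH)$ edges of the slab lie that close to $p$. Hence $O(k)$ excursions add a walk, and the deletions outnumber the additions by at most one.

When the loop ends, every path of length at most $H$ from $p$ consists of used edges. Otherwise its first unused edge would start at an open vertex reachable along fewer than $H$ used edges, and the loop would continue. So the robot knows $q$ and a path to it. ∎

The next lemma is the heart of the proof.

**Lemma 4.** *Suppose the probe from $p$ is blocked and finds $q$. Let $\sigma$ be a path in $G$ of length at most $h$ from $u$ to $v$, where $x(u)\le x(p)$ and $|y(u)-y(p)|\le h$. Then $x(v)\le x(q)$.*

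**Proof.** Suppose $x(v)>x(q)$. Then a subpath $\sigma'$ of $\sigma$ crosses the box

$$B=[x(p),\,x(q)+1]\times[y(p)-2h,\,y(p)+2h]$$

from its left side to its right side. Since the probe is blocked, $B$ lies in the slab.

Follow the up-right and down-right staircases from $p$ until each reaches the top, bottom or right side of $B$. Each has length at most $2h+k\le3h$, so by the choice of $q$ neither reaches the right side. Together they therefore join the top of $B$ to the bottom, and one of them meets $\sigma'$.

Following that staircase and then $\sigma'$ leads from $p$ to the right side of $B$ in at most $4h$ moves, all inside $B$. This contradicts the choice of $q$. ∎

### 5.2 Sweeps

Given an integer $1\le k\le n$, put $m=\lceil\sqrt{n/k}\,\rceil$. Then

$$n\le m^2k\le4n\qquad\text{and}\qquad mk\le2n\le2L.\tag{1}$$

For a given $h$, the *levels* are the heights in the sequence

$$0,\ h,\ \dots,\ mh,\ (m-1)h,\ \dots,\ -mh,\ \dots,\ -h,\ 0,\ h,\ \dots,$$

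which has period $4m$.

> **Search($k$).** For $h=k,2k,4k,\dots$ make an *attempt*. Start at $s$, at the first level, and repeat the following $5m^2$ times.
>
> 1. Probe from the current vertex $p$, and walk to $q$ along the path found.
> 2. If the probe was blocked, change to the next level.
> 3. Follow an up-right or down-right staircase to the height of the current level.
>
> The paths from $p$ to $q$ and the staircases form the *route* of the attempt. After an attempt, return to $s$ along its route. Halt the moment the robot reaches the wall, even during a probe.

**Lemma 5.** *An attempt with $mh\ge L$ reaches the wall.*

**Proof.** Suppose it does not. The $x$-coordinates of the successive vertices $p,q,p',q',\dots$ never decrease, and an unblocked probe advances by $k$. So at most $n/k\le m^2$ probes are unblocked, and at least $4m^2$ are blocked. Divide the first $4m^2$ blocked probes into $m$ *sweeps* of $4m$ consecutive ones. Each sweep contains a blocked probe from every height $jh$ with $|j|\le m$.

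Cut a shortest path to the wall into $m$ pieces of length at most $h$, with endpoints $s=v_0,v_1,\dots,v_m$. Let $x_r$ be the value of $x(q)$ for the last probe of sweep $r$, and let $x_0=0$. We claim that $x_r\ge x(v_r)$ for every $r$.

This holds for $r=0$. Assume it for $r-1$. Since $|y(v_{r-1})|\le L\le mh$, sweep $r$ contains a blocked probe from some $p$ with $|y(v_{r-1})-y(p)|\le h$. Also $x(v_{r-1})\le x_{r-1}\le x(p)$. Lemma 4, applied to the $r$th piece, gives $x(v_r)\le x(q)\le x_r$.

Thus $x_m\ge x(v_m)=n$, a contradiction. ∎

### 5.3 Cost analysis

At any moment of a search, its *lead* is a shortest path from $s$ to the current vertex along edges that the search has walked. The robot always knows the lead.

**Theorem 6 (Search-quality tradeoff).** *There is a constant $C\ge1$ such that, for every integer $1\le k\le n$, Search($k$) reaches the wall within $CL\sqrt{nk}$ moves, and its lead never has length more than $CL\sqrt{n/k}$.*

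**Proof.** Every attempt has $h\le2L/m$. This follows from (1) for the first attempt, and from Lemma 5 for the others.

In each repetition, the path from $p$ to $q$ has length at most $4h$, so the staircase has vertical extent at most $5h$. The horizontal extents of the staircases sum to at most $n\le m^2h$. Hence the route has length $O(m^2h)$. The lead is no longer than the route plus one excursion, so its length is

$$O(m^2h)=O(mL)=O(L\sqrt{n/k}).$$

By Lemma 3 and (1), an attempt takes $O(m^2kh)=O(nh)$ moves. Summing over the doubling values of $h$ gives $O(nL/m)=O(L\sqrt{nk})$. ∎

**Corollary 7.** *For a wall and any given $k\le n$, some deterministic strategy $R$ has $\rho(R,n,k)=O(\sqrt{n/k})$.*

**Proof.** Run Search($k$) on the first trip, and follow its final lead on the other $k-1$ trips. ∎

## 6 An incremental algorithm

Call trips $2j-1$ and $2j$ *round $j$*. The robot keeps a path $\pi$ from $s$ to the wall. In round 1 it runs Search(1), sets $\pi$ to the final lead, and returns along $\pi$.

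In later rounds it works through Search($k$) for $k=1,2,4,\dots$, as long as $k\le n$. (Repeating $k=1$ is convenient for Section 7.) A round that begins with $|\pi|=\ell$ goes as follows.

> 1. Walk along the lead to the vertex where the current search was suspended. For a new search this is $s$.
> 2. Continue the search for $\ell$ moves and suspend it. If it reaches the wall, or its lead reaches length $\ell$, end it at once and for good.
> 3. If the robot is at the wall, replace $\pi$ by the lead. Otherwise go back to $s$ along the lead and follow $\pi$ to the wall.
> 4. Return to $s$ along $\pi$.

After the last search has ended, the robot simply follows $\pi$. It needs to know neither $L$ nor $C$.

**Theorem 8.** *For a wall, this deterministic strategy $R$ has $\rho_i(R,n)=O(\sqrt{n/i})$ for every $i\le n$.*

**Proof.** A move lengthens the lead by at most 1, and $\pi$ changes only when a search ends. So the lead is never longer than $\ell$, the length of $\pi$ never increases, and each trip of the round has length at most $4\ell$. However Search($k$) ends, $|\pi|$ then equals the length of its final lead. By Theorem 6,

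$$|\pi|\le CL\sqrt{n/k}\quad\text{once Search($k$) has ended.}\tag{2}$$

Round 1 costs $O(L\sqrt n)$. Consider a round $j$ with $2\le j\le n$. It suffices to show that $\ell=O(L\sqrt{n/j})$. If all searches have ended, the last had $k>n/2$, and (2) gives $\ell=O(L)$.

Otherwise let Search($k$) be the current search. By (2) for $k/2$, or by round 1 if $k=1$,

$$\ell\le CL\sqrt{2n/k}.\tag{3}$$

Among rounds $2,\dots,j-1$, exactly $\log_2k$ ended a search. Each of the others made at least $\ell$ search moves. By Theorem 6,

$$(j-2-\log_2k)\,\ell\ \le\sum_{k'=1,2,4,\dots,k}CL\sqrt{nk'}\ \le\ 4CL\sqrt{nk}.$$

Since $2+\log_2k\le2k$, this and (3) give

$$j\ell\le7CL\sqrt{nk}.\tag{4}$$

Multiplying (3) and (4) yields $j\ell^2\le10C^2L^2n$, as required. ∎

## 7 Modification for point-to-point navigation

For the first trip only, we use the following published result, which [3] uses for the same purpose.

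**One-trip theorem** (Blum, Raghavan and Schieber [4]). *Among non-overlapping axis-parallel rectangles of width and height at least 1, a deterministic tactile robot can reach a point at Euclidean distance $n\ge1$ by walking $O(\sqrt n)$ times the length of a shortest path.*

**Theorem 9.** *For a point target, some deterministic strategy $R$ has $\rho_i(R,n)=O(\sqrt{n/i})$ for every $i\le n$. Consequently $\rho(R,n,k)=O(\sqrt{n/k})$ for every $k\le n$.*

**Proof.** Reflect $G$ so that the target's cell is $t=(a,b)$ with $a,b\ge0$. Now let $n=a+b$, and let $L\ge n$ be the distance from $s$ to $t$ in $G$. Again these differ from the original values only by constant factors. Make the first trip by the one-trip theorem. By Lemma 2(c), the robot then knows an $s$–$t$ path $\pi$ in $G$ of length $O(L\sqrt n)$.

On the second trip, follow the down-left staircase from $t$ until it first meets a coordinate axis, go back to $t$, and return along $\pi$. After exchanging the axes if necessary, the staircase ends at $t'=(n',0)$ with $0\le n'\le a$. Its length is at most $n$. If $n'=0$, it is a shortest path in $G$ between $s$ and $t$, and we use it from then on.

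Otherwise proceed as in Section 6, with $\pi$ an $s$–$t$ path and the searches aimed at the wall $x=n'$, for $k=1,2,4,\dots$ up to $n'$. We have $n'\le n$, and this wall is within distance $L$ of $s$. So the bounds of Theorem 6 remain valid.

The only change comes when a search reaches this wall, with lead $P$. The robot goes back along $P$ to $s$ and completes the trip along $\pi$. On the return trip it walks from $t$ to $t'$, follows a staircase until it meets $P$, and follows $P$ to $s$. It uses the up-left staircase if $P$ ends at height at least 0, and the down-left one otherwise. This return path replaces $\pi$ if it is shorter.

To see that the staircase meets $P$, consider the first case; the second is symmetric. No search goes left of $x=0$, so $P$ lies in the rectangle $[0,n']\times[-Y,Y]$ with $Y=|P|+1$. It joins $s$ to the right side at or above $t'$. The staircase joins $t'$ to the top side, or to the left side at or above $s$. The endpoints alternate or coincide, so the two paths meet.

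Up to the meeting point, the staircase has length at most $n'+|P|\le2|P|$. The return path therefore has length at most $L+3|P|$. Since $L\le\ell$ and $|P|\le\ell$, each trip still has length at most $4\ell$. Moreover, (2) holds with $4C$ in place of $C$. The last search has $k>n'/2$, so by Theorem 6 its leads have length $O(L)$, and $|\pi|=O(L)$ once it has ended.

The proof of Theorem 8 now applies with a larger constant and bounds every trip $i$ by $O(L+L\sqrt{n/i})$. This is the per-trip bound. Summing it over $i\le k$ gives the cumulative bound. ∎

## 8 Conclusion and open problems

The optimal deterministic tradeoff between search effort and path length comes from a one-trip sweep that probes a whole box at each step. Once the scene is turned into a grid graph, the shape of the obstacles enters our argument only through the existence of staircases.

Blum and Chalasani ask what randomization can achieve, and what happens for more general convex obstacles. Lemma 3 uses only a bound on the number of nearby edges, and the proof of Theorem 8 uses only the two bounds of Theorem 6. For other obstacle shapes, the natural next step is therefore to find a substitute for the staircases in Lemma 4 and in the search.
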